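# Optimal transport at finite speed: the large-scale limit of Douglas-Rachford splitting

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the dynamics that Douglas-Rachford splitting for regularized optimal transport follows on large problems. With the customary stepsize, iteration $k$ of an $n\times n$ problem is close to the $L^2$ gradient flow of the Kantorovich dual at time $k/n$. The error bound is explicit and requires no regularity of the marginals or of the solution. For the quadratic cost, the flow is a parabolic Monge-Ampère equation in which the term $\log J$, known from the Sinkhorn algorithm, is replaced by the bounded function $(J-1)/(J+1)$. The potentials therefore move at finite speed, and a fixed accuracy takes $\Theta(n)$ iterations. On convex domains the flow converges exponentially, and a smaller stepsize finds the potentials in a number of iterations independent of $n$.

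## 1 Introduction

Optimal transport (OT) is used in machine learning to compare distributions through large samples. For two samples of sizes $m$ and $n$, one solves

$$\min_{X\in\mathbb R_+^{m\times n}}\ \langle C,X\rangle_F+h(X)\quad\text{subject to}\quad X\mathbf 1_n=p,\ \ X^\top\mathbf 1_m=q. \tag{1}$$

Here $p=\mathbf 1_m/m$, $q=\mathbf 1_n/n$, the matrix $C\ge0$ holds the costs, and $h$ is a regularizer. Lindbäck, Wang and Johansson [1], building on [2], showed that Douglas-Rachford splitting solves (1) efficiently on GPUs. Their method, RDROT, handles many regularizers and is run with the *default stepsize* $\rho=2/(m+n)$.

They also observe that, with the simplest initialization, the plan is identically zero for a number of iterations that grows with the problem size. They remove these iterations by changing the starting point. The observation suggests that the algorithm has a slow clock, on which one unit of time is about $n$ iterations. We ask what RDROT does on this clock as the samples grow.

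It solves a partial differential equation. For the quadratic cost and population densities $\mu$ and $\nu$, the limiting Brenier potential obeys

$$\partial_t\phi=\kappa(t)\tanh\Big(\frac12\log\frac{\nu(\nabla\phi)\det\nabla^2\phi}{\mu}\Big),\qquad \tfrac12\le\kappa(t)\le1,$$

where the dual constraint is active, and $\partial_t\phi=-\kappa(t)$ elsewhere. The limit of the Sinkhorn algorithm [3] has the same logarithm without the hyperbolic tangent. The idle iterations in [1] are the first sign of a speed limit that holds throughout the run.

### 1.1 Contributions

- We bound the distance between RDROT and a gradient flow, for every stepsize and every continuous cost (Theorem 1). The unregularized, quadratic and group lasso solvers of [1] have the same limit.
- For the quadratic cost and arbitrary compactly supported densities, we identify the flow as the unique global solution of a Monge-Ampère system. We also find the limit of the time-averaged plans (Theorem 2).
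- On convex domains, we prove exponential convergence and determine the number of iterations needed by the potentials to leading order (Theorem 3).
- We prove that the default stepsize needs $\Theta(\min(m,n))$ iterations to reach a fixed marginal error. The residual converges to the velocity of the flow for stepsizes of larger order (Theorem 4), and this can fail at the default stepsize (Section 4).

### 1.2 Related Work

The analyses in [1, 2] give sublinear and linear rates whose constants depend on the instance. The literature on active-set identification [6, 7, 8] also treats one instance at a time. These results do not describe the trajectory as the problem grows.

The closest result is due to Berman [3]. He proved that the Sinkhorn potentials converge uniformly to a parabolic Monge-Ampère flow, for smooth positive densities on the torus and on certain compact manifolds. Deb et al. [4] interpret this flow as a mirror gradient flow, and continuum limits of dual ascent are studied in [5]. To our knowledge, no such limit was known for a Euclidean splitting method. Our convergence is in $L^2$ rather than uniform, but it needs no smooth solution and allows disconnected supports and discontinuous transport maps.

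The view of Douglas-Rachford splitting as a time discretization is classical [9], with error estimates for linear [10] and smooth [11] problems. Here the operators are nonsmooth and change with $m$ and $n$. Moreover, the multiplier of the limit is typically a singular measure, outside the Hilbert space in which the iteration is nonexpansive.

We borrow several tools. These are the energy method for gradient flows [12], the partial inverse form of the iteration [13], block approximation of plans [14], quantization in the variable $x+y$ (cf. [15]), and the almost-everywhere Monge-Ampère equation [16]. Lemma 5 is a variant of the strong concavity estimate of Delalande and Mérigot [17], and the use of a Brunn-Minkowski-type inequality to prove it comes from their work.

### Notation

Given probability measures $\mu$ and $\nu$, we write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu\otimes\nu)$, and $\bar g=\langle1,g\rangle$. The functions $(u\oplus v)(x,y)=u(x)+v(y)$ form a closed subspace $\mathcal S$. The orthogonal projection onto $\mathcal S$ is

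$$Qg=\int g\,d\nu\ \oplus\int g\,d\mu\ -\ \bar g,$$

and $P=I-Q$. The subscript $F$ marks the Frobenius inner product and norm. We put $s=\min(m,n)$.

## 2 Regularized Optimal Transport

We assume that $h$ is closed and convex, with $h\ge h(0)=0$. The sparsity promoting regularizers of [1] satisfy this after a constant is subtracted.

Let $\mu,\nu$ be probability measures on compact metric spaces $\Omega_1,\Omega_2$. Let $c\ge0$ be a continuous cost, and put $A=\max c$. The following assumption is in force throughout.

**Assumption 1.** There are Borel partitions $(E_i)_{i\le m}$ of $\Omega_1$ and $(F_j)_{j\le n}$ of $\Omega_2$, with $\mu(E_i)=1/m$ and $\nu(F_j)=1/n$, such that $|C_{ij}-c|\le\delta$ almost everywhere on $E_i\times F_j$.

Every cost matrix satisfies this with finite spaces and $\delta=0$. Independent samples from densities bounded above and below on connected Lipschitz domains satisfy it with $\delta\to0$ almost surely [18]. We identify matrices with functions that are constant on the cells $E_i\times F_j$, and write $\mathsf E$ for averaging over the cells.

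The Kantorovich dual maximizes $\bar w$ over

$$\mathcal K=\{w\in\mathcal S:\ w\le c\ \text{ a.e.}\}.$$

Its value is the optimal cost, denoted $\mathrm{OT}$. We fix a continuous solution $w^\star=u^\star\oplus v^\star$ with $w^\star\le c$ everywhere and $|u^\star|,|v^\star|\le A$, obtained by taking $c$-transforms [19].

### 2.1 Douglas-Rachford splitting for OT

Let $f(X)=\langle C,X\rangle_F+h(X)$ for $X\ge0$, and $f=\infty$ otherwise. The projection onto the marginal constraints is $X\mapsto PX+pq^\top$, so RDROT reads

$$X_{k+1}=\operatorname{prox}_{\rho f}(Y_k),\qquad Y_{k+1}=Q(Y_k-X_{k+1})+PX_{k+1}+pq^\top. \tag{2}$$

We use the rescaled quantities

$$\tau=\frac1{\rho mn},\qquad Z_k=\frac{Y_k-pq^\top}{\rho},\qquad \pi_k=mnX_k,\qquad r_k=1-Q\pi_k .$$

Thus $\pi_k$ is the density of the plan and $r_k$ is its primal residual. The default stepsize gives $1/(2s)\le\tau\le1/s$, with $\tau=1/n$ when $m=n$. We call the start *feasible* if $Z_0\in\mathcal S$ and $Z_0\le C$. The basic initialization $Y_0=pq^\top$ of [1] is the feasible start $Z_0=0$.

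## 3 The large-scale limit of RDROT

The limit is the projected gradient flow of the dual problem,

$$w'(t)\in1-N_{\mathcal K}(w(t)),\qquad w(0)\in\mathcal K, \tag{3}$$

where the normal cone is taken in $\mathcal S$. By [20, Theorem 3.1], it has a unique Lipschitz solution, and $\|w'\|\le1$. We write $w=u\oplus v$ with $\int u\,d\mu=\int v\,d\nu$. The constraint acts on the flow through a partial transport plan.

**Lemma 1.** At every $t>0$ where $w$ is differentiable, there is a nonnegative measure $\Pi_t$ concentrated on $\{w(t)=c\}$, with mass $M\le1$ and marginals $a\mu$ and $b\nu$, such that

$$u'=\kappa-a,\qquad v'=\kappa-b,\qquad 0\le a,b\le2\kappa,\qquad \kappa=\frac{1+M}2 .$$

It is an optimal plan between its marginals, and $\|w'\|^2=\langle1,w'\rangle=1-M$.

In particular $|u'|,|v'|\le1$ almost everywhere, whatever the cost. The distance from RDROT to the flow depends on how cheaply $\Pi_t$ can be spread into a density.

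**Definition 1.** Let $\omega_N$ be the infimum of all $\omega$ for which $\Omega_1\times\Omega_2$ has a Borel partition into at most $N$ sets with

$$c(x,y')+c(x',y)-c(x,y)-c(x',y')\le2\omega$$

whenever $(x,y)$ and $(x',y')$ lie in the same set. Put

$$h_N=\sup\Big\{h(X):X\ge0,\ \|X\|_F^2\le\frac{4N}{mn}\Big\},\qquad \eta=3\delta+\inf_{N\ge1}\big(\omega_N+h_N+3\tau\sqrt N\big).$$

**Theorem 1.** For every feasible start, every $w(0)\in\mathcal K$ and every $k\ge0$,

$$\|Z_k-w(k\tau)\|^2\le\|Z_0-w(0)\|^2+2k\tau\eta .$$

By uniform continuity, $\omega_N\to0$. Hence $\eta\to0$ whenever $\delta\to0$, $\tau\to0$, and $h_N\to0$ for each fixed $N$. We describe some instances.

**Arbitrary matrices.** On finite spaces, partitioning by rows or by columns gives $\omega_s=0$. For $h=0$, $Z_0=w(0)=0$ and the default stepsize, every $n\times n$ problem satisfies $\|Z_k-w(k/n)\|^2\le6kn^{-3/2}$.

**Quadratic cost.** For $c=\frac12|x-y|^2$ on subsets of $\mathbb R^d$, the expression in Definition 1 equals

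$$(x-x')\cdot(y-y')\le\tfrac14|(x+y)-(x'+y')|^2 .$$

Partitioning according to $x+y$ gives $\omega_N=O(N^{-2/d})$. For $h=0$ this yields $\eta=O(\delta+\tau^{4/(d+4)})$ as $\tau\to0$.

**Quadratic and group lasso regularization.** The regularizer $\frac12\alpha(m+n)\|X\|_F^2$ used in [1] has $h_N\le4\alpha N/s$. Group lasso with weight $\lambda$ and $L$ groups per column has $h_N\le2\lambda\sqrt{LN/m}$ by Cauchy-Schwarz. With $\alpha$, $\lambda$ and $L$ fixed, neither affects the limit.

From now on $Z_0=w(0)=0$ unless stated otherwise. The phrase "as $\eta\to0$" refers to any sequence of instances and stepsizes with $\mu,\nu,c$ fixed and $\eta\to0$.

### 3.1 The Monge-Ampère equation

Let $\Omega_1,\Omega_2\subset\mathbb R^d$ and $c=\frac12|x-y|^2$. Suppose that $\mu$ and $\nu$ have densities, denoted by the same letters. For $w=u\oplus v\in\mathcal K$, put

$$\phi=\tfrac12|x|^2-u,\qquad\psi=\tfrac12|y|^2-v,\qquad\hat\phi(x)=\nu\text{-}\operatorname*{ess\,sup}_y\big(x\cdot y-\psi(y)\big).$$

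We show in Appendix A.3 that, once null sets are removed from $\Omega_1$ and $\Omega_2$, the contact set $\{w=c\}$ is the graph of $T=\nabla\hat\phi$ over a set $D$ on which $\phi=\hat\phi$. Using the Alexandrov Hessian of the convex function $\hat\phi$, define

$$J=\mathbf 1_D\,\frac{\nu(\nabla\hat\phi)\det\nabla^2\hat\phi}{\mu}.$$

Define $\tilde J$ on $\Omega_2$ in the same way, with the two sides exchanged.

**Theorem 2.** (i) For every $w(0)\in\mathcal K$, the flow (3) is the unique Lipschitz curve in $\mathcal K$ that starts at $w(0)$ and satisfies, for almost every $t$,

$$\partial_t\phi=\kappa\,\frac{J-1}{J+1},\qquad\partial_t\psi=\kappa\,\frac{\tilde J-1}{\tilde J+1},\qquad\frac1\kappa=\int\frac{2}{1+J}\,d\mu. \tag{4}$$

Its plan is $\Pi_t=(\mathrm{id},T)_\#\big(\frac{2\kappa J}{1+J}\mu\big)$.

(ii) For $0\le t_0<t_1$, as $\eta\to0$,

$$\tau\sum_{t_0<k\tau\le t_1}\pi_k\,\mu\otimes\nu\ \longrightarrow\ \int_{t_0}^{t_1}\Pi_t\,dt\quad\text{weakly}.$$

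Since $(J-1)/(J+1)=\tanh(\frac12\log J)$, this is the equation from the introduction. At a point in contact, $\mu$ is the supply and $J\mu$ is the demand of its partner. Up to the factor $\kappa$, the algorithm ships their harmonic mean.

### 3.2 Rate of convergence

**Theorem 3.** Let $c=\frac12|x-y|^2$, and let $\mu,\nu$ have densities bounded above and away from zero on convex bodies $\Omega_1,\Omega_2$. There is $\gamma>0$, depending only on $\mu$ and $\nu$, such that the following hold.

(i) For all $k$, $\ \|Z_k-w^\star\|\le e^{-\gamma k\tau}\|w^\star\|+\sqrt{2k\tau\eta}$.

(ii) For $0<\epsilon<\|w^\star\|$, there is a unique time $t_\epsilon$ with $\|w(t_\epsilon)-w^\star\|=\epsilon$, and

$$\|w^\star\|-\epsilon\le t_\epsilon\le\gamma^{-1}\log(\|w^\star\|/\epsilon).$$

As $\eta\to0$, the first $k$ with $\|Z_k-w^\star\|\le\epsilon$ equals $(t_\epsilon+o(1))/\tau$.

(iii) For $h=0$ and the default stepsize, $\sup_{k\ge0}\|Z_k-w(k\tau)\|\to0$ as $\eta\to0$.

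**Stepsize selection.** The count in (ii) is asymptotic to $t_\epsilon\rho mn$, which is $t_\epsilon n$ for the default stepsize and $m=n$. The factor $n$ disappears if $\rho$ is of order $1/(mn)$. Indeed, let $h=0$, $t=\gamma^{-1}\log(2\|w^\star\|/\epsilon)$, and let $\tau$ be a small multiple of $(\epsilon^2/t)^{(d+4)/4}$. By (i), the potentials reach accuracy $\epsilon$ within $\lceil t/\tau\rceil=\tilde O(\epsilon^{-(d+4)/2})$ iterations. This holds for all $m,n$ for which $\delta$ is below a small multiple of $\epsilon^2/t$.

**Initialization.** The improved initialization in [1] is $Y_0=\frac\rho2\mathbf 1_m\mathbf 1_n^\top$, which need not be feasible. It changes where the flow starts, but not its clock.

**Proposition 1.** Use the default stepsize, $h=\frac12\alpha(m+n)\|X\|_F^2$ and $Y_0=\rho\theta\mathbf 1_m\mathbf 1_n^\top$, with fixed $\alpha,\theta\ge0$. There is $w^\circ\in\mathcal K$, with mean at most $\theta$, such that the flow started at $w^\circ$ satisfies

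$$\max_{t_0\le k\tau\le t_1}\|Z_k-w(k\tau)\|\to0\quad\text{as }\eta\to0,\qquad\text{for all }0<t_0<t_1 .$$

Unless $w^\circ$ happens to be optimal, the potentials are thus still at a positive distance from the solutions after a small multiple of $s$ iterations.

**Stopping criteria.** In practice the algorithm is stopped by its primal residual. We measure this by the marginal error

$$e_k=\|X_k\mathbf 1_n-p\|_1+\|X_k^\top\mathbf 1_m-q\|_1 .$$

**Theorem 4.** For every continuous cost and all $k,K\ge1$,

$$Ae_k\ge\mathrm{OT}-k\tau-2\delta-3\sqrt{2k\tau\eta},\qquad\min_{1\le k\le K}e_k^2\le\frac{4(A+\eta)}{K\tau}+8\sqrt{\frac sK}. \tag{5}$$

If $\eta\to0$ and $\tau s\to0$, then for every $t_1>0$,

$$\int_0^{t_1}\|r_{\lceil t/\tau\rceil}-w'(t)\|^2\,dt\to0. \tag{6}$$

Fix $0<\epsilon<\mathrm{OT}/A$ and use the default stepsize. By (5), the first iterate with $e_k\le\epsilon$ has index $\Theta(s)$ as $\eta\to0$. With dense updates and $m=n$, this is $\Theta(n^3)$ operations.

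For averaged iterates and $h=0$, an $O(s)$ upper bound can be read from [2, Theorem 1]. For the iterates themselves, the standard estimate $\|Y_k-Y_{k-1}\|_F\le\|Y_0-Y^\star\|_F/\sqrt k$, with $Y^\star$ a fixed point, gives only $O(s^2)$.

## 4 An example at the default stepsize

The default stepsize has $\tau s$ of order one, which just misses the hypothesis of (6). The following example shows that the hypothesis cannot be relaxed to $\tau s=O(1)$.

Let $\mu=\nu$ be uniform on $[0,1]^d$ with $d\ge5$. Take the quadratic cost and $h=0$. Divide the cube into $n$ equal subcubes and evaluate $C$ at their centers. Then $\tau=1/n$ and $\eta\to0$. The flow is $w\equiv0$, since $0$ is optimal.

As long as the plan is diagonal, symmetry gives $X_k=(1-r_k)I/n$ with a scalar $r_k$, and (2) reduces to

$$r_{k+2}=(1-\tau)(2r_{k+1}-r_k),\qquad r_0=1,\quad r_1=1-\tau .$$

The off-diagonal entries of $Y_k/\rho$ equal $r_k-r_{k+1}$. The recursion has the solution $r_k=\cos^k\vartheta\,\cos k\vartheta$, where $\sin\vartheta=n^{-1/2}$.

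Thus $r_k\le1$ and $|r_k-r_{k+1}|\le n^{-1/2}$. For large $n$, the latter is below the smallest off-diagonal cost $\frac12n^{-2/d}$. By induction the plan stays diagonal and the formula holds for all $k$. Consequently,

$$\int_0^{t_1}\|r_{\lceil t/\tau\rceil}-w'(t)\|^2\,dt\to\tfrac12(1-e^{-t_1})>0 .$$

The residual oscillates with a period of about $2\pi\sqrt n$ iterations, and the oscillation decays on the same clock as the flow. The example also shows that the time average in Theorem 2(ii) is needed.

## 5 Conclusions

On large problems, RDROT follows a gradient flow with bounded velocity. For the quadratic cost, this flow is a parabolic Monge-Ampère equation that is well posed for arbitrary compactly supported densities. It explains the idle iterations reported in [1] and determines how the iteration count scales with the problem size. We have treated equally weighted samples only, and we do not claim that the error rate in Theorem 1 or the dependence on $\epsilon$ implied by (5) is optimal.

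## A Theoretical results

### A.1 Proof of Lemma 1

Call a finite measure on $\Omega_1\times\Omega_2$ *admissible* if its marginals are absolutely continuous with respect to $\mu$ and $\nu$. We first record two facts.

*(F1) If $w=u\oplus v\in\mathcal K$, then $w\le c$ on a product of sets of full measure. Hence $w\le c$ almost everywhere for every admissible measure.*

Let $\tilde u(x)=\operatorname{ess\,inf}_y(c(x,y)-v(y))$. By Fubini's theorem, $u\le\tilde u$ almost everywhere. The function $\tilde u$ is finite and inherits the modulus of continuity of $c$. For $y$ outside one null set, $\tilde u(x)+v(y)\le c(x,y)$ holds on a countable dense set of $x$, and therefore for all $x$.

*(F2) If the flow is differentiable at $t>0$ and $\sigma$ is an admissible measure concentrated on $\{w(t)=c\}$, then $w'(t)=0$ $\sigma$-a.e.*

Along suitable sequences $\epsilon_j\downarrow0$ and $\epsilon_j\uparrow0$, the difference quotients of $u$ and $v$ converge $\mu$-a.e. and $\nu$-a.e., hence $\sigma$-a.e. By (F1), $w(t+\epsilon_j)\le c=w(t)$ $\sigma$-a.e. The two sequences give $w'\le0$ and $w'\ge0$.

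Now write $g=1-w'=a\oplus b-M$ with $\int a\,d\mu=\int b\,d\nu=M$. This gives the formulas for $u'$ and $v'$, and

$$\langle g,\tilde u\oplus\tilde v\rangle=\int\tilde ua\,d\mu+\int\tilde vb\,d\nu\qquad\text{for all }\tilde u\oplus\tilde v\in\mathcal S .$$

By (3), $w$ maximizes this functional over $\mathcal K$. Lowering $u$ or $v$ preserves feasibility, so $a,b\ge0$.

Let $\Pi_t$ be an optimal plan between $a\mu$ and $b\nu$. Kantorovich duality gives $\int c\,d\Pi_t\le\langle g,w\rangle=\int w\,d\Pi_t$. With (F1), this shows that $w=c$ $\Pi_t$-a.e. By (F2), $a(x)+b(y)=2\kappa$ $\Pi_t$-a.e., and hence $a,b\le2\kappa$. Finally $\langle g,w'\rangle=\int w'\,d\Pi_t=0$, so $\|w'\|^2=\langle1,w'\rangle=1-M$. ∎

### A.2 Proof of Theorem 1

Put $W_k=(Y_{k-1}-X_k)/\rho$ and $d_k=P(\pi_k-\pi_{k-1})$ for $k\ge1$. For a feasible start, set $X_0=\pi_0=d_0=0$ and $W_0=Z_0$.

**Lemma 2.** For a feasible start, all $k\ge0$ and all matrices $X$,

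$$f(X)\ge f(X_k)+\langle W_k,\,mnX-\pi_k\rangle, \tag{7}$$

$$PZ_k=\tau P\pi_k,\qquad W_k=QZ_k-\tau d_k,\qquad Z_{k+1}-Z_k=\tau(r_{k+1}+d_{k+1}), \tag{8}$$

$$\|r_k\|^2+\|d_k\|^2\le1,\qquad\sum_{j\ge0}\|d_{j+1}-d_j\|^2\le1,\qquad\|Q\pi_k\|\le2,\qquad\|\pi_k\|\le2\sqrt s. \tag{9}$$

*Proof.* Since $Z_0\le C$ and $h\ge h(0)=0$, we have $Z_0\in\partial f(0)$. One step of (2) from $Y_{-1}=\rho Z_0$ therefore produces $X_0=0$ and $Y_0$. Inequality (7) is the optimality condition of the proximal step.

In the rescaled variables, (2) says that $W_{k+1}=Z_k+\tau(1-\pi_{k+1})$ and $Z_{k+1}=QW_{k+1}+\tau P\pi_{k+1}$. Applying $P$ and $Q$ gives (8).

The Douglas-Rachford map is firmly nonexpansive [9]. Hence $\Delta_k=Z_k-Z_{k-1}$ satisfies

$$\|\Delta_{k+1}\|^2+\|\Delta_{k+1}-\Delta_k\|^2\le\|\Delta_k\|^2 .$$

As $\Delta_0$ is the constant $\tau$, the first three bounds in (9) follow. The marginal $a_k=\int\pi_k\,d\nu$ has norm at most $\|Q\pi_k\|$, and $\pi_k\ge0$ gives $\|\pi_k\|^2\le n\|a_k\|^2\le4n$. The other marginal gives $4m$. ∎

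**Lemma 3.** For every $\omega>\omega_N$, there is a density $\tilde\pi\ge0$ with the same marginals as $\Pi_t$ such that $\|\tilde\pi\|^2\le4N$ and $\langle c-w(t),\tilde\pi\rangle\le\omega$.

*Proof.* Take a partition as in Definition 1. Let $\Pi^i$ be the nonzero restrictions of $\Pi_t$ to its sets, with masses $M_i$ and marginals $a_i\mu$ and $b_i\nu$. Put

$$\tilde\pi(x,y)=\sum_i\frac{a_i(x)b_i(y)}{M_i}.$$

The marginals are preserved, so $\langle w(t),\tilde\pi\rangle=\int c\,d\Pi_t$. Integrating the inequality of Definition 1 against $\Pi^i\otimes\Pi^i/(2M_i)$ shows that the $i$th term costs at most $\omega M_i$ more than $\Pi^i$. Since $a,b\le2$,

$$\|\tilde\pi\|^2=\sum_{i,j}\frac{\int a_ia_j\,d\mu\int b_ib_j\,d\nu}{M_iM_j}\le\sum_i\frac2{M_i}\int a_ia\,d\mu\le4N.\qquad∎$$

*Proof of Theorem 1.* Let $z(t)$ be the piecewise linear curve with $z(k\tau)=Z_k$. Fix a differentiability time $t\in((k-1)\tau,k\tau)$, and take $\tilde\pi$ from Lemma 3. Then $w'=1-Q\tilde\pi$, so $z'-w'=Q(\tilde\pi-\pi_k)+d_k$. By (8),

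$$\begin{aligned}\langle z'-w',Z_k-w\rangle&=\langle\tilde\pi-\pi_k,\,QZ_k-w\rangle+\tau\langle d_k,\pi_k\rangle\\&=\langle\tilde\pi-\pi_k,\,W_k-w\rangle+\tau\langle d_k,\tilde\pi\rangle .\end{aligned}$$

The terms $\langle d_k,\pi_k\rangle$ have cancelled. This is why the estimate does not depend on how concentrated $\pi_k$ is.

The matrix $X=\mathsf E\tilde\pi/(mn)$ has $\|X\|_F^2\le4N/(mn)$. Inserting it in (7) gives

$$\langle\tilde\pi-\pi_k,W_k\rangle\le\langle\tilde\pi-\pi_k,C\rangle+h_N .$$

The masses of $\tilde\pi$ and $\pi_k$ are at most $1$ and $2$, so replacing $C$ by $c$ costs at most $3\delta$. With Lemma 3 and $\|d_k\|\le1$, we obtain

$$\langle z'-w',Z_k-w\rangle\le3\delta+\omega+h_N+2\tau\sqrt N-\langle c-w,\pi_k\rangle .$$

Moreover, $\langle z'-w',z-Z_k\rangle=(k\tau-t)\langle w'-z',z'\rangle\le\tau/4$, because $\|w'\|\le1$. Add the two inequalities, take the infimum over $\omega$ and $N$, and integrate in time. The result is

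$$\|Z_k-w(k\tau)\|^2+2\int_0^{k\tau}\langle c-w(t),\pi_{\lceil t/\tau\rceil}\rangle\,dt\le\|Z_0-w(0)\|^2+2k\tau\eta. \tag{10}$$

The integrand is nonnegative, which proves the theorem. ∎

We record one consequence. The functions $t\mapsto r_{\lceil t/\tau\rceil}$ are bounded by (9). Their primitives $Qz$ converge to $w$, uniformly on bounded intervals. Hence, as $\eta\to0$,

$$r_{\lceil t/\tau\rceil}\rightharpoonup w'\quad\text{weakly in }L^2(0,t_1;\mathcal S). \tag{11}$$

### A.3 Proof of Theorem 2

*The contact set.* Fix $w\in\mathcal K$. The function $\hat\phi$ is finite, convex and Lipschitz on $\mathbb R^d$. The argument for (F1) gives $\phi\ge\hat\phi$ $\mu$-a.e. and $\psi\ge\hat\phi^*$ $\nu$-a.e., where $\hat\phi^*$ is the Legendre transform. In particular, $\hat\phi^*$ is finite $\nu$-a.e. Since $\mu$ and $\nu$ have densities, $\hat\phi$ is differentiable $\mu$-a.e. and $\hat\phi^*$ is differentiable $\nu$-a.e. Remove the exceptional null sets.

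At a remaining contact point,

$$x\cdot y=\phi(x)+\psi(y)\ge\hat\phi(x)+\hat\phi^*(y)\ge x\cdot y .$$

Thus $\phi(x)=\hat\phi(x)$, $y=\nabla\hat\phi(x)$ and $x=\nabla\hat\phi^*(y)$. The contact set is therefore the graph of the injective map $T=\nabla\hat\phi$ over a Borel set $D$.

Define a measure on $\Omega_1$ by $\nu^T(B)=\nu(T(B\cap D))$. By Alexandrov's theorem, $D$ is, up to a Lebesgue null set, a countable union of sets on which $T$ is Lipschitz. The area formula on these sets gives

$$\nu^T=J\mu+\nu_{\rm sing},\qquad\nu_{\rm sing}\perp\mu .$$

Removing further null sets from $\Omega_1$ or $\Omega_2$ does not change $J\mu$. We take $J=0$ on a $\mu$-null set that carries $\nu_{\rm sing}$. Exchanging the two sides in this decomposition shows that $\tilde J=1/(J\circ T^{-1})$ on $T(\{J>0\})$ and $\tilde J=0$ elsewhere.

*Part (i).* Let the flow be differentiable at $t$. The admissible measure $\Pi_t$ lies on the graph of $T$. Hence $\Pi_t=(\mathrm{id},T)_\#(a\mu)$ and $a\mu=(b\circ T)\,\nu^T$. It follows that $a=J\,(b\circ T)$ $\mu$-a.e.

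The measure $(\mathrm{id},T)_\#(\min(1,J)\mu)$ has marginals at most $\mu$ and $\nu$, so it is admissible. By (F2), $a+b\circ T=2\kappa$ $\mu$-a.e. on $\{J>0\}$. The two relations give

$$a=\frac{2\kappa J}{1+J}\quad\mu\text{-a.e.}$$

Now $\partial_t\phi=a-\kappa$ is the first equation in (4), and the second follows by symmetry. The third is $\int a\,d\mu=2\kappa-1$.

Conversely, let a Lipschitz curve in $\mathcal K$ satisfy (4). Put $a=2\kappa J/(1+J)$ and $b=2\kappa\tilde J/(1+\tilde J)$. The measure $\Pi=(\mathrm{id},T)_\#(a\mu)$ has second marginal $b\nu$ and mass $M=2\kappa-1$. Equation (4) then reads $1-w'=a\oplus b-M$. For every $\tilde w\in\mathcal K$, (F1) gives

$$\langle1-w',\tilde w-w\rangle=\int(\tilde w-c)\,d\Pi\le0 .$$

So the curve solves (3), whose solution is unique.

*Part (ii).* The measures $dt\,\pi_{\lceil t/\tau\rceil}\,\mu\otimes\nu$ on $[0,t_1]\times\Omega_1\times\Omega_2$ have bounded mass. By (11), every weak limit point has the form $dt\,\Lambda_t$, where $\Lambda_t$ has the marginals of $\Pi_t$ for almost every $t$. By (10) and (11),

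$$\int_0^{t_1}\!\!\int c\,d\Lambda_t\,dt=\lim\int_0^{t_1}\langle w,\pi_{\lceil t/\tau\rceil}\rangle\,dt=\int_0^{t_1}\langle w,1-w'\rangle\,dt=\int_0^{t_1}\!\!\int c\,d\Pi_t\,dt .$$

Since $\Pi_t$ is optimal, so is $\Lambda_t$ for almost every $t$. The optimal plan is unique by Brenier's theorem [19], so $\Lambda_t=\Pi_t$. The time marginal has no atoms, so we may restrict to $[t_0,t_1]$. Replacing the time integral by the sum changes the measure by at most $4\tau$ in total variation. ∎

### A.4 Proof of Theorem 3

Write $G(w)=\mathrm{OT}-\bar w$ for the dual gap. The first lemma holds for every continuous cost.

**Lemma 4.** If $w(0)=0$, then $|u(t)-u^\star|\le A$ and $|v(t)-v^\star|\le A$ almost everywhere, for all $t$.

*Proof.* Put $\beta_1=(u-u^\star-A)_+$ and $\beta_2=(v^\star-v-A)_+$. Both vanish at $t=0$. Let $\Pi^\star$ be an optimal plan between $\mu$ and $\nu$. By Lemma 1,

$$\frac12\frac d{dt}\big(\|\beta_1\|^2+\|\beta_2\|^2\big)=\kappa\int(\beta_1-\beta_2)\,d\Pi^\star-\int(\beta_1-\beta_2)\,d\Pi_t .$$

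We have $w\le c=w^\star$ $\Pi^\star$-a.e., so $\beta_1\le\beta_2$ there. We have $w=c\ge w^\star$ $\Pi_t$-a.e., so $\beta_1\ge\beta_2$ there. The derivative is therefore nonpositive, and $\beta_1=\beta_2=0$. Exchanging $u$ and $v$ gives the other two bounds. ∎

**Lemma 5.** Under the assumptions of Theorem 3, there is $\gamma>0$ such that $G(w)\ge\gamma\|w-w^\star\|^2$ whenever $w=u\oplus v\in\mathcal K$ and $|u|,|v|\le2A$.

*Proof.* By (F1), we can set $u$ and $v$ to $-2A$ on null sets so that $w\le c$ everywhere. Let $(\phi_0,\psi_0)$ and $(\phi_1,\psi_1)$ correspond to $w^\star$ and $w$ as in Section 3.1. They are bounded by a constant $B$ that depends only on the domains. Put

$$\psi=\tfrac12(\psi_0+\psi_1),\qquad\phi(x)=\max\Big\{-B,\ \sup_{y\in\Omega_2}\big(x\cdot y-\psi(y)\big)\Big\}.$$

Then $\phi(\frac{x+x'}2)\le\frac12\phi_0(x)+\frac12\phi_1(x')$ for $x,x'\in\Omega_1$. In particular, $\chi=\frac12(\phi_0+\phi_1)-\phi$ is nonnegative. The pair $(\phi,\psi)$ defines a point of $\mathcal K$ with gap $\frac12G(w)-\int\chi\,d\mu$. Hence $\int\chi\,d\mu\le\frac12G(w)$.

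Let $I_i=\int_{\Omega_1}e^{-\phi_i}dx$. Since $\Omega_1$ is convex, the Prékopa-Leindler inequality [19] gives $\int_{\Omega_1}e^{-\phi}dx\ge\sqrt{I_0I_1}$. Therefore

$$\frac{\sqrt{I_0I_1}}2\int_{\Omega_1}\Big(\frac{e^{-\phi_0/2}}{\sqrt{I_0}}-\frac{e^{-\phi_1/2}}{\sqrt{I_1}}\Big)^2dx=\sqrt{I_0I_1}-\int_{\Omega_1}e^{-\phi-\chi}dx\le e^B\int_{\Omega_1}\chi\,dx .$$

All exponents are bounded, so the left side is at least a constant times $\int_{\Omega_1}(\phi_1-\phi_0+\log(I_1/I_0))^2dx$. The bounds on the density now give $\operatorname{Var}_\mu(u-u^\star)=O(G(w))$. The same holds for $v-v^\star$. Finally,

$$\|w-w^\star\|^2=\operatorname{Var}_\mu(u-u^\star)+\operatorname{Var}_\nu(v-v^\star)+G(w)^2,$$

and $0\le G(w)\le5A$. ∎

*Proof of Theorem 3.* By (3) and Lemmas 4 and 5,

$$\frac12\frac d{dt}\|w-w^\star\|^2\le\langle1,w-w^\star\rangle=-G(w)\le-\gamma\|w-w^\star\|^2 .$$

With Theorem 1, this proves (i). The function $t\mapsto\|w(t)-w^\star\|$ is 1-Lipschitz and strictly decreasing while positive. This gives the uniqueness of $t_\epsilon$ and its bounds. The asymptotics in (ii) then follow from Theorem 1 on $[0,t_\epsilon+1]$.

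For (iii), let $\hat\pi$ be the density of a solution of (1). Let $\hat w$ be a discrete dual solution whose two potentials are bounded by $A+\delta$. Since $\hat\pi$ couples $\mu$ and $\nu$, the mean of $\hat w$ is at least $\mathrm{OT}-\delta$. Thus $\hat w-\delta\in\mathcal K$ has gap at most $2\delta$, and $\hat w\to w^\star$ by Lemma 5.

The matrix $\hat Z=\hat w+\tau(\hat\pi-1)$ is a fixed point of the iteration, and $\tau\|\hat\pi-1\|\le\tau\sqrt s\to0$. Hence $\hat Z\to w^\star$. As $\|Z_k-\hat Z\|$ is nonincreasing, Theorem 1 gives

$$\sup_{k\tau\ge t_1}\|Z_k-w(k\tau)\|\le2e^{-\gamma t_1}\|w^\star\|+o(1).$$

Theorem 1 also covers $k\tau\le t_1$, and $t_1$ is arbitrary. ∎

## B Initialization

We prove Proposition 1. With $\sigma=1/(1+2\alpha)$, the iteration is

$$Z_{k+1}=QZ_k+\tau+(I-2Q)\,\sigma[Z_k+\tau-C]_+,\qquad Z_0=\theta-\tau .$$

Define

$$S(z)=Qz+(I-2Q)\,\sigma[z-c]_+=\tfrac12z+\tfrac12(I-2Q)\big(2\sigma[z-c]_+-z\big).$$

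This map is nonexpansive and fixes every point of $\mathcal K$. For each fixed $j$, $Z_j\to z_j:=S^j(\theta)$ as $\eta\to0$.

*The sequence $z_j$ converges strongly.* Put $\xi_j=\sigma[z_{j-1}-c]_+$. Then

$$Qz_j=\theta-\sum_{i\le j}Q\xi_i,\qquad z_j=Qz_j+\xi_j-Q\xi_j .$$

Since $0\in\mathcal K$, we have $\|z_j\|\le\theta$, and taking means gives $\sum_i\bar\xi_i\le2\theta$. The functions $Q\xi_i+\bar\xi_i$ are nonnegative and their partial sums are bounded in $L^2$. By monotone convergence, $Qz_j$ converges strongly to some $w^\circ$ with mean at most $\theta$, and $Q\xi_j\to0$.

The same formulas give $z_j\le\xi_j+5\theta$ pointwise. Hence $\xi_j\le5\theta j$ and $\|\xi_j\|^2\le5\theta j\,\bar\xi_j$. Summability forces $\liminf_j j\bar\xi_j=0$, so $z_j\to w^\circ$ along a subsequence. Along it, $\bar\xi_{j+1}\to0$ shows that $[w^\circ-c]_+=0$. Thus $w^\circ\in\mathcal K$ is fixed by $S$, and the whole sequence converges.

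*Passing to the flow.* Let $Z'_k$ be the run from the feasible start $Z'_0=\mathsf Ew^\circ-\delta$. Since $Z_j$ is a matrix, both $\|Z_j-\mathsf Ew^\circ\|$ and $\|w^\circ-\mathsf Ew^\circ\|$ are at most $\|Z_j-w^\circ\|$. Compare $Z_k$ with $Z'_{k-j}$ by nonexpansiveness, and $Z'_{k-j}$ with the flow by Theorem 1. For $j\le k\le t_1/\tau$, this gives

$$\|Z_k-w(k\tau)\|\le2\|Z_j-w^\circ\|+2\delta+\sqrt{2t_1\eta}+j\tau .$$

Let $\eta\to0$ and then $j\to\infty$. ∎

## C The stopping criterion

We prove Theorem 4.

*Lower bound.* Let $w=w(k\tau)$. By Lemma 4,

$$Ae_k\ge\langle1-\pi_k,w^\star-w\rangle=G(w)-\langle\pi_k,w^\star-w\rangle .$$

Inequality (7) with $X=0$ gives $\langle\pi_k,w^\star\rangle\le\langle\pi_k,C\rangle+2\delta\le\langle\pi_k,W_k\rangle+2\delta$. By (8) and (9),

$$\langle\pi_k,W_k-w\rangle=\langle Q\pi_k,QZ_k-w\rangle-\langle PZ_k,d_k\rangle\le3\|Z_k-w\| .$$

Since $G(w)\ge\mathrm{OT}-k\tau$, Theorem 1 yields the first inequality in (5).

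*Upper bound.* Put $\Phi_k=f(X_k)+\langle W_k,1-\pi_k\rangle$, so that $\Phi_0=0$. By (7) with $X=X_{k+1}$, and then by (8),

$$\Phi_{k+1}-\Phi_k\ge\langle W_{k+1}-W_k,\,1-\pi_{k+1}\rangle=\tau\|r_{k+1}\|^2+\tau\langle d_{k+1}-d_k,\pi_{k+1}\rangle .$$

Summing, and using Cauchy-Schwarz with (9), we get

$$\tau\sum_{k=1}^K\|r_k\|^2\le\Phi_K+2\tau\sqrt{sK}. \tag{12}$$

Inequality (7) with $X=pq^\top$ gives $\Phi_K\le f(pq^\top)\le A+\delta+h_1\le A+\eta$. Since $e_k\le2\|r_k\|$, the second inequality in (5) follows.

*Strong convergence.* Inequality (7) with $X=0$ gives $\Phi_K\le\bar W_K=\bar Z_K$. Take $K=\lceil t_1/\tau\rceil$. If $\tau s\to0$, the last term of (12) tends to zero. Theorem 1 and Lemma 1 then give

$$\limsup\int_0^{t_1}\|r_{\lceil t/\tau\rceil}\|^2\,dt\le\bar w(t_1)=\int_0^{t_1}\|w'\|^2\,dt .$$

Together with the weak convergence (11), this proves (6). ∎
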